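\documentclass[10pt]{llncs}
\usepackage{amsmath,amssymb}
\spnewtheorem{observation}{Observation}{\bf}{\it}

\begin{document}

\title{A Short Proof of the Bisection Width of the Torus and Related Product Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Arjona Aroca and Fern\'andez Anta determined the bisection width of the
multidimensional torus, answering a question of Leighton. Their lower bound
rests on an isoperimetric theorem for weighted Hamming graphs, to which
Azizo\u{g}lu and E\u{g}ecio\u{g}lu devoted an eighteen-page paper. We give a
short, self-contained proof of both results. In two dimensions, a variance
identity reduces the isoperimetric theorem to a count of pairs of integers in
different residue classes. In higher dimensions, a standard compression and the
exchange of one vertex suffice. The proof covers any number of dimensions and
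all side lengths of at least two, where a ring of length two is a double edge.
It also yields the general bounds of Arjona Aroca and Fern\'andez Anta for
product graphs, and their applications to products of trees and to BCube.
\end{abstract}

\section{Introduction}

The traffic that one half of a network can send to the other is limited by the
number of links between them. For this reason the bisection width is a standard
measure for comparing the topologies of parallel machines and data centers. Many
of these topologies, including arrays and tori, are Cartesian products of small
graphs. A good bisection of an array or a torus is easy to describe. The
difficulty is to prove it optimal when the sides are odd and of different
lengths. For the torus this was asked by Leighton
\cite[Problem 1.281]{leighton} and settled by Arjona Aroca and Fern\'andez Anta
\cite{AF}. Here we give a simpler proof of their theorem.

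\subsection{Related work}

Arrays and tori with even sides are classical \cite{leighton}, and Nakano
\cite{nakano} solved the case of arrays with equal sides. For arbitrary sides,
Azizo\u{g}lu and E\u{g}ecio\u{g}lu introduced the dimension-normalized boundary
in a product of cliques, and proved that initial segments of the lexicographic
order minimize it \cite{extremal}. Their tools include majorization of
partitions and Schur convexity. For cliques of equal size their result is a
theorem of Lindsey \cite{lindsey}. In a second paper they deduced the bisection
width of arrays and constructed an optimal bisection \cite{arrays}.

The proof in \cite{AF} uses both papers. It transfers the result of
\cite{extremal} to other products by embedding complete multigraphs in the
factors, and it adapts the bisection of \cite{arrays} by means of a parameter
called the central cut. We know of no proof for arbitrary tori that does not
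depend on \cite{extremal}.

It is well known that lexicographic optimality can often be lifted from two
dimensions to all dimensions by compression. This technique is standard in work
on Lindsey's theorem \cite{KKR,harper}, and Ahlswede and Cai \cite{AC} made it
into a general local--global principle. Kuzmanovski and Radcliffe \cite{KR}
treat the two-dimensional problem by reflections, for vertex weights that depend
only on the sum of the coordinates. In our setting that corresponds to equal
sides.

\subsection{Contributions}

Throughout the paper $d\ge1$ and $k_1\ge k_2\ge\dots\ge k_d\ge2$. Let $\alpha$
be the first index with $k_\alpha$ even, or $\alpha=d$ if there is none, and put
\[
 n=k_1\cdots k_d,\qquad C_i=\prod_{j>i}k_j,\qquad \Psi=\sum_{i=1}^{\alpha}C_i .
\]
We prove, without using any outside result, the main theorem of \cite{AF}:
\[
 BW(R_{k_1}\times\dots\times R_{k_d})=2\Psi ,
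\]
where $R_k$ is the ring on $k$ vertices and $R_2$ is a double edge.

We keep the normalized boundary of \cite{extremal} and the bisection of
\cite{arrays}, and simplify the argument in two places. First, the theorem of
\cite{extremal} receives a short proof. Its two-dimensional case follows at
once, for equal or unequal sides of either parity, from an inequality about
residues (Lemma~\ref{lem:pairs}). To our knowledge this argument is new. We
claim no novelty for the compression and exchange that give the higher
dimensions. Second, the exact widths need no embedding or congestion estimate.
Every bisection splits at least $\Psi$ axis-parallel lines, some bisection
splits exactly $\Psi$, and a split ring loses at least two edges.

The proof for the torus consists of Lemmas \ref{lem:pairs} and \ref{lem:half}
and Theorems \ref{th:lex}, \ref{th:lines} and \ref{th:upper}. The other results
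of \cite{AF} then take a few lines each. Table~\ref{tab:results} lists the exact
values. For its last row, the preprint \cite{AF} gives only an interval.

\begin{table}[tb]
\caption{Exact bisection widths (all factors have at least two vertices)}
\label{tab:results}
\centering
\begin{tabular}{|l|c|}
\hline
\textbf{Network} & \textbf{Bisection width}\\ \hline
Products of paths and complete binary trees & $\Psi$\\ \hline
Products of rings and extended trees, including tori & $2\Psi$\\ \hline
BCube, when whole switches are removed & $\Psi$\\ \hline
\end{tabular}
\end{table}

Section~\ref{sec:defs} fixes the notation, and Section~\ref{sec:bounds} proves
the general bounds. Sections \ref{sec:trees}, \ref{sec:rings} and
\ref{sec:bcube} apply them to the three rows of the table.
Section~\ref{sec:concl} concludes.

\section{Definitions}
\label{sec:defs}

\subsection{Graphs and bisections}

Graphs are undirected and may have parallel edges. For a vertex set $S$, let
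$\partial S$ be the set of edges with exactly one end in $S$. A graph is
\emph{$\lambda$-edge-connected} if $|\partial S|\ge\lambda$ for every nonempty
proper subset $S$ of its vertices.

\begin{definition}
A \emph{bisection} of an $n$-vertex graph $G$ is a set $S$ of
$\lfloor n/2\rfloor$ vertices. The \emph{bisection width} $BW(G)$ is the minimum
of $|\partial S|$ over all bisections.
\end{definition}

If each link has capacity $T$ in each direction, the bisection bandwidth is
$2T\cdot BW(G)$. We therefore state results for the width only.

\subsection{Factor and product graphs}

Let $G_i$ be a graph whose vertices are numbered $0,\dots,k_i-1$, and let $V$ be
the box $\prod_{i=1}^d\{0,\dots,k_i-1\}$. An \emph{$i$-line} is a set of $k_i$
points of $V$ that agree in all coordinates except the $i$th. A set $S\subseteq V$
\emph{splits} a line if it contains some, but not all, of its points.

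\begin{definition}
The \emph{Cartesian product} $G_1\times\dots\times G_d$ is the graph on $V$
obtained by placing a copy of $G_i$ on every $i$-line, according to the $i$th
coordinate. We write $\partial_iS$ for the edges of $\partial S$ that lie on
$i$-lines.
\end{definition}

\subsection{Boundaries and partitions}

Put $w_i=1/\lfloor k_i^2/4\rfloor$, so that $0<w_1\le\dots\le w_d$.

\begin{definition}
The \emph{normalized boundary} of $S\subseteq V$ is
\[
 B(S)=\sum_{i=1}^d\ \sum_{i\text{-lines }\ell} w_i\,|\ell\cap S|\,|\ell\setminus S| .
\]
\end{definition}

This is four times the dimension-normalized boundary used in \cite{AF}. With our
scaling, an unsplit line contributes $0$ and a split line at most $1$. An
$i$-line contributes exactly $1$ when it has $\lfloor k_i/2\rfloor$ or
$\lceil k_i/2\rceil$ points in $S$.

Fix a dimension $i$. The \emph{slices} of $S$ in that dimension are the sets
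$S_j$, $0\le j<k_i$, obtained from $\{x\in S:x_i=j\}$ by deleting the $i$th
coordinate. They lie in a box with $d-1$ sides, which are still in nonincreasing
order.

\begin{observation}
For $d\ge2$, the slices in dimension $i$ satisfy
\begin{equation}\label{eq:slices}
 B(S)\ \ge\ \sum_j B(S_j)+w_i\sum_{j<h}\bigl||S_j|-|S_h|\bigr| ,
\end{equation}
with equality if they are nested.
\end{observation}

Indeed, the $i$-lines contribute $w_i\sum_{j<h}|S_j\triangle S_h|$, and the other
lines contribute $\sum_jB(S_j)$.

Write $x\prec y$ if $x_i<y_i$ at the first coordinate where $x$ and $y$ differ.
The \emph{initial segment} $I_m$ consists of the first $m$ points of $V$ in this
lexicographic order.

\section{Bounds on the bisection width of product graphs}
\label{sec:bounds}

\subsection{Lower bound}

We begin with the inequality that settles two dimensions. Given an integer $b$,
let $\|t\|$ be the distance from $t$ to the nearest multiple of $b$. Note that
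$\|t+t'\|\le\|t\|+\|t'\|$.

\begin{lemma}\label{lem:pairs}
Let $a\ge b\ge2$ be integers, let $L\ge2a-b$ be real, and put $f(t)=t(L-t)$. If
$\mu_0,\dots,\mu_{b-1}\in\{0,\dots,a\}$ have sum $m$, and $\rho=\|m\|$, then
\[
 \sum_{j<h}f(|\mu_j-\mu_h|)\ \ge\ \rho\,(b-\rho)\,f(1).
\]
\end{lemma}

\begin{proof}
If $0\le t\le a$ and $0\le u\le\|t\|$, then $u\le t$ and
$t+u\le t+|t-b|\le 2a-b\le L$. Hence
\begin{equation}\label{eq:mono}
 f(t)-f(u)=(t-u)(L-t-u)\ge0 .
\end{equation}
Group the indices $j$ into classes by the residue of $\mu_j$ modulo $b$. By
\eqref{eq:mono}, every pair contributes at least $f(0)=0$, and a pair from
different classes contributes at least $f(1)=L-1>0$. Let $c$ be the size of a
largest class. We may assume that this class contains the index $0$.

Suppose first that $c\le b-\rho$. It suffices to find $\rho(b-\rho)$ pairs from
different classes. If $c\ge\rho$, the largest class and its complement give
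$c(b-c)\ge\rho(b-\rho)$ of them. If $c<\rho$, each index is in at least $b-\rho$
such pairs, so there are at least $\frac b2(b-\rho)\ge\rho(b-\rho)$.

Suppose now that $c=b-\rho+e$ with $e\ge1$. The set $J$ of indices outside the
largest class has $\rho-e$ elements, and
\[
 \sum_{j\in J}\|\mu_j-\mu_0\|\ \ge\ \|m-b\mu_0\|=\rho>|J| .
\]
So $J$ is nonempty, which gives $c\le b-1\le L-1$. Moreover, we can choose
integers $u_j$ for $j\in J$, with $1\le u_j\le\|\mu_j-\mu_0\|$, whose sum is
$\rho$. Each is at most $\rho-(|J|-1)=e+1$. By \eqref{eq:mono}, the pairs between
$J$ and the largest class contribute at least
\[
 c\sum_{j\in J}u_j(L-u_j)\ \ge\ \rho\,c\,(L-1-e)\ \ge\ \rho\,(c-e)(L-1),
\]
where the last step uses $c\le L-1$. Since $c-e=b-\rho$, we are done. \qed
\end{proof}

We can now prove the theorem of Azizo\u{g}lu and E\u{g}ecio\u{g}lu
\cite{extremal}.

\begin{theorem}\label{th:lex}
Every $S\subseteq V$ with $|S|=m$ satisfies $B(S)\ge B(I_m)$.
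\end{theorem}

\begin{proof}
We use induction on $d$. For $d=1$, the value $B(S)$ depends only on $m$.

\medskip\noindent\emph{Two dimensions.}
Put $a=k_1$, $b=k_2$ and $L=bw_2/w_1$. If $a=b$, then $L=b=2a-b$. If $a>b$, then
$L\ge(a^2-1)/b\ge2a-b$, because $(a-b)^2\ge1$. So Lemma~\ref{lem:pairs} applies
to the sizes $\mu_0,\dots,\mu_{b-1}$ of the slices of $S$ in dimension $2$. From
\eqref{eq:slices} and the identity $b\sum_j\mu_j^2=m^2+\sum_{j<h}(\mu_j-\mu_h)^2$
we get
\begin{align*}
 B(S)&\ge w_1\sum_j\mu_j(a-\mu_j)+w_2\sum_{j<h}|\mu_j-\mu_h|\\
 &=\frac{w_1}{b}\Bigl(m(ab-m)+\sum_{j<h}f(|\mu_j-\mu_h|)\Bigr)\\
 &\ge\frac{w_1}{b}\Bigl(m(ab-m)+\rho(b-\rho)f(1)\Bigr).
\end{align*}
The slices of $I_m$ are nested. Of these, $m\bmod b$ have size
$\lfloor m/b\rfloor+1$ and the others have size $\lfloor m/b\rfloor$, so exactly
$\rho(b-\rho)$ pairs differ in size, each by $1$. Thus both inequalities are
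equalities for $I_m$.

\medskip\noindent\emph{Three or more dimensions.}
Among the $m$-sets that minimize $B$, choose $S$ with the least sum of positions
in the lexicographic order. Fix any dimension, and replace each slice of $S$ by
the initial segment of the same size. The new slices are nested, so
\eqref{eq:slices} and the induction hypothesis show that $B$ does not increase.
The sum of positions would decrease if any slice changed. Hence all slices of
$S$, in all dimensions, are initial segments. In other words,
\begin{equation}\label{eq:closed}
 \text{if $v\in S$, $u\prec v$, and $u$ and $v$ agree in some coordinate, then $u\in S$.}
\end{equation}

Suppose that $S\ne I_m$. Let $x$ be the first point outside $S$ and $y$ the last
point of $S$, so that $x\prec y$. By \eqref{eq:closed} they differ in every
coordinate, and in particular $x_1<y_1$. Applying \eqref{eq:closed} twice, we see
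that no point $z$ with $x\prec z\prec y$ agrees with $x$ in one coordinate and
with $y$ in another. This has two consequences.
\begin{itemize}
\item We have $y_1=x_1+1$. Otherwise take $z=(x_1+1,x_2,y_3,\dots,y_d)$.
\item We have $y_i<x_i$ for all $i\ge2$. Otherwise obtain $z$ from $x$ by raising
$x_i$ to $y_i$.
\end{itemize}
By \eqref{eq:closed} and the choice of $x$ and $y$, the $i$-line through $x$ has
exactly $x_i$ points in $S$, and the $i$-line through $y$ has exactly $y_i+1$. No
line contains both $x$ and $y$. Increasing $t$ by one changes $t(k_i-t)$ by
$k_i-1-2t$. Therefore, replacing $y$ by $x$ changes $B(S)$ by
\[
 2\sum_{i=1}^dw_i(y_i-x_i)\ \le\ 2(w_1-w_2-\dots-w_d)\ <\ 0 .
\]
This contradicts the minimality of $B(S)$, so $S=I_m$. \qed
\end{proof}

Next we examine the initial segment of half the points, which is the bisection
used for arrays in \cite{arrays}.

\begin{lemma}\label{lem:half}
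The set $I=I_{\lfloor n/2\rfloor}$ splits exactly $\Psi$ lines. From each split
$i$-line it contains precisely the first $\lfloor k_i/2\rfloor$ or the first
$\lceil k_i/2\rceil$ points. In particular, $B(I)=\Psi$.
\end{lemma}

\begin{proof}
If $d=1$ or $k_1$ is even, then $I=\{x:x_1<\lfloor k_1/2\rfloor\}$. This set
splits the $C_1=\Psi$ lines of dimension $1$ as stated, and no others.

Otherwise $\lfloor n/2\rfloor=\frac{k_1-1}2C_1+\lfloor C_1/2\rfloor$. In
dimension $1$, the slices before the middle one are then full, those after it are
empty, and the middle one is the initial segment of size $\lfloor C_1/2\rfloor$.
So all $C_1$ lines of dimension $1$ are split as stated. The other split lines
lie in the middle slice. By induction on $d$, there are $C_2+\dots+C_\alpha$ of
them, and they too are split as stated. \qed
\end{proof}

\begin{theorem}\label{th:lines}
Every set of $\lfloor n/2\rfloor$ points of $V$ splits at least $\Psi$ lines.
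Consequently, if all the $G_i$ are $\lambda$-edge-connected, then
$BW(G_1\times\dots\times G_d)\ge\lambda\Psi$.
\end{theorem}

\begin{proof}
Such a set $S$ splits at least $B(S)$ lines, and $B(S)\ge\Psi$ by
Theorem~\ref{th:lex} and Lemma~\ref{lem:half}. Each split line carries at least
$\lambda$ edges of $\partial S$, and distinct lines share no edge. \qed
\end{proof}

The general lower bound of \cite{AF} is not needed below, but it follows just as
directly. Route $r$ paths between each pair of distinct vertices of $G_i$. Let
$m_r(G_i)$ be the least possible value of the largest number of paths through an
edge. The \emph{normalized congestion} is $\beta_r(G_i)=w_i\,m_r(G_i)/4$.

\begin{theorem}\label{th:cong}
Let $G=G_1\times\dots\times G_d$ have connected factors, and let $r\ge1$. Every
$S\subseteq V$ satisfies
\[
 \sum_{i=1}^d\beta_r(G_i)\,|\partial_iS|\ \ge\ \frac r4\,B(I_{|S|}).
\]
For a bisection the right-hand side is $r\Psi/4$. Hence
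$BW(G)\ge r\Psi/(4\max_i\beta_r(G_i))$.
\end{theorem}

\begin{proof}
On an $i$-line $\ell$, there are $r|\ell\cap S||\ell\setminus S|$ routed paths
with exactly one end in $S$. Each uses an edge of $\partial_iS$ on $\ell$, and in
an optimal routing an edge carries at most $m_r(G_i)$ paths. Multiplying by
$w_i/4$ and summing over all lines shows that the left-hand side is at least
$rB(S)/4$. Now apply Theorem~\ref{th:lex} and Lemma~\ref{lem:half}. \qed
\end{proof}

\subsection{Upper bound}

Following \cite{AF}, the \emph{central cut} $CC(H)$ of a graph $H$ on $k$
vertices is the minimum of $\max\{|\partial S^-|,|\partial S^+|\}$ over disjoint
vertex sets $S^-$ and $S^+$, both of size $\lfloor k/2\rfloor$.

\begin{theorem}\label{th:upper}
$BW(G_1\times\dots\times G_d)\le\Psi\cdot\max_iCC(G_i)$.
\end{theorem}

\begin{proof}
In each $G_i$ take sets $S^-$ and $S^+$ that attain the central cut, and number
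the vertices with $S^-$ first and $S^+$ last. By Lemma~\ref{lem:half}, the set
$I_{\lfloor n/2\rfloor}$ splits $\Psi$ lines, and it meets a split $i$-line in a
copy of $S^-$ or of the complement of $S^+$. So it cuts at most $CC(G_i)$ edges
of that line. \qed
\end{proof}

\section{Products of complete binary trees and paths}
\label{sec:trees}

\begin{theorem}
If each $G_i$ is a path or a complete binary tree on $k_i\ge2$ vertices, then
$BW(G_1\times\dots\times G_d)=\Psi$.
\end{theorem}

\begin{proof}
The factors are connected. Their central cuts are at most $1$: take the two end
segments of a path, or the two subtrees below the root of a tree. Apply Theorems
\ref{th:lines} and \ref{th:upper}. \qed
\end{proof}

\section{Products of rings and extended trees}
\label{sec:rings}

The \emph{ring} $R_k$ has an edge from $j$ to $j+1$ for each $j$ modulo $k$. In
particular $R_2$ is a double edge, a convention without which the formula fails
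already for $d=1$. An \emph{extended tree} is a complete binary tree with an
added path through its leaves, from left to right.

\begin{theorem}
If each $G_i$ is a ring or an extended tree on $k_i\ge2$ vertices, then
$BW(G_1\times\dots\times G_d)=2\Psi$.
\end{theorem}

\begin{proof}
By Theorems \ref{th:lines} and \ref{th:upper}, it suffices that each factor be
$2$-edge-connected and have central cut at most $2$. A ring is
$2$-edge-connected, and we take two disjoint arcs for $S^-$ and $S^+$.

An extended tree is $2$-edge-connected because it is connected and every edge
lies on a cycle. Indeed, each added edge closes a cycle with the tree, and the
cycle of the added edge that joins the two subtrees below a vertex $v$ contains
both edges from $v$ to its children. For $S^-$ and $S^+$ take the two subtrees
below the root. Each has two boundary edges, one to the root and one between
leaves. \qed
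\end{proof}

\begin{corollary}
For all $d\ge1$ and $k_1\ge\dots\ge k_d\ge2$, the torus
$R_{k_1}\times\dots\times R_{k_d}$ has bisection width
\[
 2\sum_{i=1}^{\alpha}\ \prod_{j=i+1}^dk_j .
\]
\end{corollary}

\section{BCube}
\label{sec:bcube}

In BCube \cite{bcube} all $k_i$ equal some $k\ge2$. The points of $V$ are
servers, and the servers of each line are attached to a common switch. Only
servers count towards the size of a bisection. Here $\Psi=k^{d-1}$ for even $k$,
and $\Psi=(k^d-1)/(k-1)$ for odd $k$.

Two cost models are studied in \cite{AF}. In Model A one removes links between
servers and switches, so a line with $t$ points in $S$ costs $\min\{t,k-t\}$. In
Model B one removes whole switches, so each split line costs $1$. Let $BW_A$ and
$BW_B$ be the least costs of a bisection.

\begin{theorem}
$\displaystyle\frac{\lfloor k^2/4\rfloor}{k-1}\,\Psi\le BW_A\le\lfloor k/2\rfloor\,\Psi$,
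and $BW_B=\Psi$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:half} gives both upper bounds, and Theorem~\ref{th:lines} gives
$BW_B\ge\Psi$. For the lower bound on $BW_A$, sum
$\min\{t,k-t\}\ge t(k-t)/(k-1)$ over all lines and use $B(S)\ge\Psi$. \qed
\end{proof}

The bounds for Model A are those of \cite{AF}.

\section{Conclusions}
\label{sec:concl}

All the exact widths above come from one fact: the least number of lines split by
a bisection of the box is $\Psi$. Its proof needs only an inequality about
residues and a standard compression argument. Counting lines is sharp when the
edge connectivity and the central cut of all factors have one common value. It
does not by itself determine the width of products that mix paths with rings, or
that of BCube in Model A for general $k$. Both questions were raised in
\cite{AF}, and we do not settle them here.

\begin{thebibliography}{99}

\bibitem{AC} R.~Ahlswede and N.~Cai, ``General edge-isoperimetric inequalities,
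Part II: a local--global principle for lexicographical solutions,''
\emph{European J. Combin.}, vol.~18, pp.~479--489, 1997.

\bibitem{AF} J.~Arjona Aroca and A.~Fern\'andez Anta, ``Bisection (band)width of
product networks with application to data centers,'' arXiv:1202.6291, 2012.
Journal version: \emph{IEEE Trans. Parallel Distrib. Syst.}, vol.~25, no.~3,
pp.~570--580, 2014. Our comparisons refer to the preprint.

\bibitem{extremal} M.~C. Azizo\u{g}lu and \"O.~E\u{g}ecio\u{g}lu, ``Extremal sets
minimizing dimension-normalized boundary in Hamming graphs,'' \emph{SIAM J.
Discrete Math.}, vol.~17, no.~2, pp.~219--236, 2003.

\bibitem{arrays} M.~C. Azizo\u{g}lu and \"O.~E\u{g}ecio\u{g}lu, ``The bisection
width and the isoperimetric number of arrays,'' \emph{Discrete Appl. Math.},
vol.~138, pp.~3--12, 2004.

\bibitem{bcube} C.~Guo et al., ``BCube: a high performance, server-centric
network architecture for modular data centers,'' in \emph{SIGCOMM}, 2009,
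pp.~63--74.

\bibitem{harper} L.~H. Harper, \emph{Global Methods for Combinatorial
Isoperimetric Problems}. Cambridge University Press, 2004.

\bibitem{KKR} D.~J. Kleitman, M.~M. Krieger, and B.~L. Rothschild,
``Configurations maximizing the number of pairs of Hamming-adjacent lattice
points,'' \emph{Stud. Appl. Math.}, vol.~50, pp.~115--119, 1971.

\bibitem{KR} N.~Kuzmanovski and J.~Radcliffe, ``Reflect-push methods Part I: two
dimensional techniques,'' arXiv:2307.05315, 2023.

\bibitem{leighton} F.~T. Leighton, \emph{Introduction to Parallel Algorithms and
Architectures: Arrays, Trees, Hypercubes}. Morgan Kaufmann, 1992.

\bibitem{lindsey} J.~H. Lindsey II, ``Assignment of numbers to vertices,''
\emph{Amer. Math. Monthly}, vol.~71, pp.~508--516, 1964.

\bibitem{nakano} K.~Nakano, ``Linear layout of generalized hypercubes,''
\emph{Int. J. Found. Comput. Sci.}, vol.~14, no.~1, pp.~137--156, 2003.

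\end{thebibliography}

\end{document}
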